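\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[page]{appendix}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\red}{\mathrm{red}}
\newcommand{\green}{\mathrm{green}}

\title{Queue displays with inspection cost:\\ What should there be to see?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the M/M/1 model of Hassin and Roet-Green, identical customers may join blindly, balk blindly, or pay to learn the queue length. Clarkson, Avrachenkov and Altman found that a larger service reward can lower social welfare in this model. We let the operator commit to what an inspector is shown, which may be any random function of the queue length, and we maximise equilibrium welfare at every traffic intensity. Whenever some display beats showing nothing, a red/green light with a possibly randomised threshold, no higher than Naor's, is optimal and has a single equilibrium. We characterise the threshold, which is unique except in one boundary case. Under the optimal display the reward paradox disappears. For a fixed inspection cost and a large reward $R$, at critical load, the welfare loss relative to a freely observable queue falls from order $R^{1/2}$ to order $R^{1/3}$. In overload, for inspection costs below an explicit bound, the optimal threshold is only logarithmic in $R$. Finally, if the queue is not overloaded, or if blind joining is worthwhile when everyone else sees the queue, design can at most double the inspection cost compatible with positive welfare. The factor two is sharp over this class.
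\end{abstract}

\section{Introduction and Model}\label{sec:intro}

A hospital, airport or amusement park which publishes its congestion has two decisions to make. One is how easy the information is to reach. The other is what the information says: the page may give the exact number waiting, or only the word `busy'. The two decisions interact, because a vague page is less worth the trouble of loading. In this paper we ask what the page should say when looking at it is costly.

We start from the model of Naor \cite{Naor}. Identical customers arrive at a single first-come-first-served server in a Poisson process of rate $\lambda$, and service times are exponential with rate $\mu$. Joining earns a reward $R$ and costs $c_w$ per unit of time in the system, whilst balking earns 0. In the extension of Hassin and Roet-Green \cite{HRG}, an arrival sees the queue length only after paying an inspection cost $C_I$, and may instead join or balk blindly. We measure time in units of $1/\mu$ and utility in units of $c_w/\mu$, which leaves three parameters:
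\[
\rho=\frac{\lambda}{\mu}>0,\qquad \nu=\frac{R\mu}{c_w}>1,\qquad \kappa=\frac{C_I\mu}{c_w}>0.
\]
We do not assume that $\rho<1$. Joining behind $q$ customers is worth $u(q)=\nu-1-q$. This is positive exactly when $q$ is below \emph{Naor's threshold} $n=\lceil\nu\rceil-1$.

For $\rho<1$, Clarkson, Avrachenkov and Altman \cite{CAA} compare two investments, raising $R$ and lowering $C_I$. They find that welfare can fall at the moment when a rise in $R$ increases $n$. At that moment inspectors are indifferent between two thresholds, and society prefers the lower one. This suggests a third option for the operator, which is to hold the threshold down by showing inspectors less. The difficulty is that a less informative page attracts fewer inspectors, and those who stop looking join blindly.

Accordingly, we let the operator commit to a \emph{display}: a publicly known distribution of signals for each queue length. An inspector pays $\kappa$, sees one signal, and then joins or balks. A strategy consists of probabilities $P_I,P_J,P_B$ of inspecting, joining blindly and balking blindly, together with a rule for acting on signals. It is an \emph{equilibrium} if, when everyone uses it, the queue has a steady state to which the strategy is a best response. As in \cite{CAA}, \emph{social welfare} is the expected utility of an arrival at equilibrium. We write $W^*$ for its supremum over all displays and their equilibria. Our contribution has three parts.

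First, we solve the operator's problem. Whenever some display beats showing nothing, a traffic light with a possibly randomised threshold at most $n$ is optimal and has only one equilibrium (Theorem \ref{thm:light}). Explicit conditions determine the threshold, uniquely except in one boundary case (Theorem \ref{thm:unique}). When full disclosure has positive welfare and attracts some inspectors, they give an exact test of its optimality (Corollary \ref{cor:truth}).

Second, we return to the investment question of \cite{CAA}. Under the optimal display, welfare is continuous in $R$, and strictly increasing wherever it is positive. The paradox can therefore always be removed by changing the display. The advantage of lowering $C_I$ over raising $R$ survives whenever a display is useful (Theorem \ref{thm:statics}).

Third, we measure what design achieves (Theorem \ref{thm:large}). For $\rho<1$ the gain is bounded. For $\rho=1$, fixed $\kappa$ and large $\nu$, design cuts the loss caused by the inspection cost from order $\nu^{1/2}$ to order $\nu^{1/3}$. For $\rho>1$ and fixed $\kappa<1/(\rho-1)$, the light should turn red at $2\log_\rho\nu+O(1)$, although an informed customer would join up to about $\nu$. If also $\kappa\ge\rho/(\rho^2-1)$, then full disclosure gives zero welfare at every reward, whereas the light gives positive welfare at all large rewards. Theorem \ref{thm:two} limits such gains. If $\rho\le1$, or if blind joining has non-negative utility in Naor's observable queue, design can at most double the inspection cost at which welfare is positive.

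We close the introduction with the related literature. Commitment to a signal is the framework of Kamenica and Gentzkow \cite{KG}. Lingenbrink and Iyer \cite{LI} brought it to queues, introduced the method of optimising over steady-state distributions, and proved that threshold signals maximise revenue. High/low announcements also appear in \cite{HK}, and \cite{CT} designs information together with entry and the queue discipline.

The closest work is that of Anunrojwong, Iyer and Manshadi \cite{AIM}. They consider free signals, $\rho\le1$, and a \emph{fixed} fraction of customers who always join. They show that efficient signals are thresholds no higher than the full-information one, and that design gains little when this fraction is small. With $P_J$ held fixed, our reduction to thresholds is a result of the same kind. Here, however, $P_J$ responds to the display. The problem is then no longer a linear program, and our remaining results concern that response.

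Costly access to the exact queue length is also studied in \cite{NH}, and a fixed fraction of informed customers in \cite{HLW}. In \cite{HA}, a revenue maximiser sells recommendations through a mechanism in which every customer takes part. Outside queueing, \cite{LMW} shows that a benevolent sender may withhold information when attention is costly, without any congestion being involved. We know of no earlier work on the choice of display in the model of \cite{HRG}.

Section \ref{sec:utility} derives the utility functions, and Section \ref{sec:props} establishes their properties. Section \ref{sec:opt} finds the optimal display, Section \ref{sec:SW} studies the resulting welfare, and Section \ref{sec:conc} concludes.

\section{Utility Functions}\label{sec:utility}

Fix a display and a strategy used by all customers. Write $r=\rho P_J$ and $x=\rho P_I$, and let $s_q$ be the probability that an inspector joins when the queue length is $q$. The steady state $\pi$ satisfies
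\[
\pi_{q+1}=a_q\pi_q,\qquad a_q=r+xs_q ,
\]
and its existence requires $r<1$. Let $Q$ have distribution $\pi$, and put $L=E[Q]$ and $p=\pi_0$. Define
\[
G=\sum_q\pi_qs_qu(q),\qquad V=-\sum_q\pi_q(1-s_q)u(q).
\]
Thus $G$ is what an inspector gains over a blind balker, and $V$ is what an inspector gains over a blind joiner, both before paying $\kappa$. The utilities of inspecting and of joining blindly are
\begin{equation}\label{eq:U}
U_I=G-\kappa,\qquad U_J=\nu-1-L=G-V .
\end{equation}

The balance equations give $\sum_q\pi_qa_qu(q)=\nu(1-p)-L$. In particular $L$ is finite at any equilibrium, since welfare is non-negative. If $P_B=0$, then $a_q=\rho-x(1-s_q)$, so the same sum equals $\rho U_J+xV$. Hence
\begin{equation}\label{eq:key}
xV=1+(1-\rho)U_J-\nu p\qquad\text{when }P_B=0 .
\end{equation}
For given $x>0$ and $L$, a display is therefore more valuable the less often it leaves the server idle.

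\paragraph{Traffic Lights}
The \emph{light} with threshold $t\ge0$ shows green with probability $\min\{1,(t-q)^+\}$, and red otherwise. Write $t=m+\theta$ with $m$ an integer and $0\le\theta<1$. The light is green below $m$, green with probability $\theta$ at $m$, and red above $m$. Inspectors \emph{obey} if they join on green and balk on red, in which case
\[
G=P(\green)\,E[u(Q)\mid\green],\qquad V=P(\red)\,\bigl(E[Q\mid\red]+1-\nu\bigr).
\]
Suppose that $\rho_L=r+x>0$, and put
\[
b=\frac1{1-r},\qquad A_m=\sum_{j=1}^m\rho_L^{-j},\qquad T=b\bigl((1-\theta)r+\theta\rho_L\bigr).
\]
The states below $m$ have total mass $A_m\pi_m$. Those above $m$ have mass $T\pi_m$ and mean $m+b$. Therefore
\begin{equation}\label{eq:red}
P(\red)=\frac{1-\theta+T}{A_m+1+T},\qquad E[Q\mid\red]=m+\frac{bT}{1-\theta+T}.
\end{equation}

For $t\ge0$ and $0\le r<\min\{\rho,1\}$, the \emph{pair} $(t,r)$ denotes the light $t$ with obedient inspectors, $P_B=0$ and $P_J=r/\rho$. For a pair, $\rho_L=\rho$ and $x=\rho-r>0$. The quantities $p$, $L$, $G$ and $V$ are continuous functions of $(t,r)$. We call a pair \emph{feasible} if $V\ge\kappa$. At an integer threshold,
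\begin{equation}\label{eq:int}
V(m,r)=\frac{b(m+b-\nu)}{A_m+b},\qquad
G(m,r)=\frac{\sum_{j=1}^m(\nu-m+j-1)\rho^{-j}}{A_m+b}.
\end{equation}

\paragraph{Showing Nothing and Showing Everything}
Let $L_\infty=\rho/(1-\rho)$ if $\rho<1$, and $L_\infty=\infty$ otherwise. A blank display gives the unobservable queue of \cite{EH}, whose welfare is
\[
W_0=(\nu-1-L_\infty)^+ .
\]
Every equilibrium under any display has welfare at least $W_0$, because $L\le L_\infty$. Under full disclosure we follow \cite{CAA} in letting an indifferent inspector balk, so that full disclosure is equivalent to the light $n$. It has a unique equilibrium \cite[Theorem 1]{HRG}, whose welfare we call $W_F$. Thus $W_0\le W_F\le W^*$.

\section{Properties of Traffic Lights}\label{sec:props}

We begin with monotonicity, using the likelihood ratio comparison of \cite[Lemma 1]{CAA}.

\begin{lemma}\label{lem:mono}
Pairs have the following properties.
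\begin{enumerate}[label=(\roman*)]
\item $L$ is strictly increasing in $t$ and in $r$, and $L\ge L(0,r)=b-1$. It tends to $L_\infty$ as $t\to\infty$ or as $r\uparrow\min\{\rho,1\}$.
\item If $0<t\le n$, then $G$ is strictly decreasing in $r$.
\item If $V(t,r)>0$ and $r'>r$, then $V(t,r')>V(t,r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Raising $t$ or $r$ weakly raises every $a_q$, and strictly raises one with $\pi_q>0$. So $Q$ strictly increases in the likelihood ratio order, and hence in mean. For $\rho<1$ the limits follow by dominated convergence. For $\rho\ge1$ they follow from $L\ge b-1$ and $L\ge\lfloor t\rfloor/2$.

By \eqref{eq:red}, raising $r$ strictly raises $E[Q\mid\red]$, and also $P(\red)$ if $t>0$. This proves (iii). The law of $Q$ given green does not depend on $r$, and $u>0$ on its support when $t\le n$. This proves (ii).
\end{proof}

The next lemma shows that an operator who uses a light need not worry about which equilibrium is played.

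\begin{lemma}\label{lem:eq}
Let $(t,r)$ be feasible, with $0<t\le n$ and $G(t,r)>\kappa$. Let $r'\le r$ be the least value for which $(t,r')$ is feasible. Then $(t,r')$ is the only equilibrium under the light $t$, and its welfare is $G(t,r')-\kappa\ge G(t,r)-\kappa$.
\end{lemma}

\begin{proof}
At $(t,r')$ we have $U_I>0$ by Lemma \ref{lem:mono}(ii). Also $U_I\ge U_J$, with equality if $r'>0$. Obeying is optimal since $G>0$ and $V>0$. So $(t,r')$ is an equilibrium with the stated welfare.

Take any equilibrium under this light, and mark its quantities with a tilde. Joining on green is strictly optimal. If anyone inspects, balking on red is strictly optimal too, as otherwise blind joining would beat inspecting. We may therefore compute $\tilde G$ and $\tilde V$ for an obedient inspector. Note that $\tilde r>0$ implies $\tilde V\le\kappa$.

Suppose that $\tilde P_B=0$. If $\tilde r>r'$, then \eqref{eq:red} gives $\tilde V>\kappa$, which is impossible. If $\tilde r<r'$, then some customers inspect although $\tilde V<\kappa$, which is also impossible. Hence $\tilde r=r'$.

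Suppose that $\tilde P_B>0$. Then $\tilde G\le\kappa<G(t,r')$. We have $0<\tilde\rho_L<\rho$, because joining an empty queue is profitable. Lowering $\rho_L$ weakly raises $E[u(Q)\mid\green]$, so green must be strictly less likely than at $(t,r')$. Since $\tilde A_m\ge A_m$, \eqref{eq:red} forces $\tilde T>T$, and hence $\tilde r>r'$. Both quantities in \eqref{eq:red} are now larger than at $(t,r')$. So $\tilde V>\kappa$, a contradiction.
\end{proof}

In view of \eqref{eq:key}, we next minimise the idle probability. For integers $m\ge0$, write
\[
S_m=\sum_{q=0}^m\rho^q,\qquad N_m=\sum_{q=0}^m(m-q)\rho^q .
\]
These satisfy $N_{m+1}=N_m+S_m=m+1+\rho N_m$. The socially optimal threshold of \cite{Naor} is the largest $m$ with $N_m\le\nu$.

\begin{lemma}\label{lem:idle}
Let $0\le r<\min\{\rho,1\}$, and let $\pi$ be a distribution with finite mean $L$ such that $r\pi_q\le\pi_{q+1}\le\rho\pi_q$ for all $q$. For every integer $m\ge0$,
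\begin{equation}\label{eq:idle}
(1-r)(L-m+N_mp)\ge1-S_mp .
\end{equation}
Equality holds if and only if $\pi$ is the steady state of a pair $(t,r)$ with $t\in[m,m+1]$. Consequently, among all such distributions with mean $L(t,r)$, that of the pair $(t,r)$ is the unique minimiser of $p$.
\end{lemma}

\begin{proof}
Since $\pi_q\le\rho^qp$, we have
\[
E[(Q-m)^+]\le L-m+N_mp,\qquad P(Q>m)\ge1-S_mp .
\]
Summing $\pi_{q+1}\ge r\pi_q$ over $q>k$ gives $P(Q>k+1)\ge rP(Q>k)$. Hence
\[
E[(Q-m)^+]=\sum_{k\ge m}P(Q>k)\ge\frac{P(Q>m)}{1-r}.
\]
These three inequalities give \eqref{eq:idle}. They are all equalities exactly when $\pi_q=\rho^qp$ for $q\le m$ and $\pi_{q+1}=r\pi_q$ for $q>m$, which describes the stated pairs. The last claim follows on taking $m=\lfloor t\rfloor$, as the left side of \eqref{eq:idle} minus the right side is strictly increasing in $p$.
\end{proof}

It remains to trade a lower threshold against more blind joiners. Fix $L$ with $L(1,0)<L<L_\infty$, and let $t_0>1$ solve $L(t_0,0)=L$. By Lemma \ref{lem:mono}(i), each $t\in[1,t_0]$ has a unique $r$ with $L(t,r)=L$, and this $r$ is continuous and strictly decreasing in $t$. We call these pairs a \emph{level curve}; $U_J$ is constant along it. For any pair, define
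\begin{equation}\label{eq:Delta}
\Delta_m=\kappa(m+1+xN_m)-\nu E[(Q-m)^+].
\end{equation}

\begin{lemma}\label{lem:concave}
Along a level curve, $p$ is strictly decreasing in $t$, and $\Phi=x(V-\kappa)$ is a strictly concave function of $p$. On the piece where $t\in[m,m+1]$, with $1\le m<t_0$, the derivative $d\Phi/dp$ has the sign of $\Delta_m$.
\end{lemma}

\begin{proof}
A pair on the curve with a lower threshold has a larger $r$. Its steady state satisfies the constraints of Lemma \ref{lem:idle} for the smaller $r$, so it has a strictly larger $p$.

For $1\le m<t_0$ we have $L-m+N_mp\ge E[(Q-m)^+]>0$ along the whole curve. Lemma \ref{lem:idle} therefore gives
\[
x=\rho-1+\max_{1\le m<t_0}h_m(p),\qquad h_m(p)=\frac{1-S_mp}{L-m+N_mp}.
\]
Now $h_m'(p)=-\beta_m/(L-m+N_mp)^2$, where
\[
\beta_m=S_m(L-m)+N_m=S_m\bigl(L-L(m,0)\bigr)>0 .
\]
As $N_m>0$, each $h_m$ is strictly convex, and so is $x$. By \eqref{eq:key}, $\Phi=1+(1-\rho)U_J-\nu p-\kappa x$, which is strictly concave.

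On the stated piece, put $D=E[(Q-m)^+]=L-m+N_mp$. Then
\[
\beta_m=S_mD+N_m(1-S_mp)=D\bigl(S_m+(1-r)N_m\bigr)=D(m+1+xN_m).
\]
Hence $d\Phi/dp=-\nu+\kappa\beta_m/D^2=\Delta_m/D$.
\end{proof}

\section{Structure of the Optimal Display}\label{sec:opt}

We first reduce the search over displays and equilibria to a search over pairs. We then find the best pair, and compare it with full disclosure.

\subsection{A Traffic Light Is Optimal}

\begin{theorem}\label{thm:light}
We have
\begin{equation}\label{eq:program}
W^*=\max\Bigl\{W_0,\ \sup\{G(t,r)-\kappa:(t,r)\text{ feasible}\}\Bigr\}.
\end{equation}
Suppose that $W^*>W_0$. Then the supremum is attained, and we call the pairs attaining it \emph{optimal}. Every optimal pair has $1\le t\le n$ and is the only equilibrium under its light. Under any display, an equilibrium with welfare $W^*$ has the decision probabilities and steady state of an optimal pair.
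\end{theorem}

\begin{proof}
Consider any display and strategy with $P_B=0$, $P_I>0$, a steady state of finite mean $L$, and $V\ge\kappa$. This covers every feasible pair. It also covers every equilibrium with welfare above $W_0$, and the welfare of such an equilibrium is $G-\kappa$. We improve it in three steps.

First, $V>0$ implies that $a_q<\rho$ for some $q$ with $\pi_q>0$. Hence $L(0,r)\le L<L_\infty$, and some $t$ has $L(t,r)=L$. By Lemma \ref{lem:idle} and \eqref{eq:key}, passing to the pair $(t,r)$ increases $V$, strictly unless the steady state is unchanged. As $U_J$ is fixed, $G$ increases by the same amount.

Second, suppose that $t>n$. Choose $r'>r$ with $L(n,r')=L$. Lemma \ref{lem:idle} gives $p(n,r')>p(t,r)$. Since $u(q)\le0$ for $q\ge n$,
\[
G(n,r')=p(n,r')\sum_{q<n}\rho^qu(q)>p(t,r)\sum_{q<n}\rho^qu(q)\ge G(t,r).
\]
Again $V$ increases with $G$.

Third, suppose that $t<1$. On $[0,1]$, the function $G=t(\nu-1)/(1+b(r+xt))$ is strictly increasing in $t$. So is $V=G+L+1-\nu$, and we raise $t$ to 1.

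We have reached a feasible pair with $1\le t\le n$. The value of $G$ has strictly increased, unless we began with the decision probabilities and steady state of such a pair. Conversely, if such a pair has $G>\kappa$, Lemma \ref{lem:eq} provides an equilibrium with welfare at least $G-\kappa$. This proves \eqref{eq:program}.

Now let $W^*>W_0+\epsilon$ with $\epsilon>0$. We may restrict the supremum to the equilibria of Lemma \ref{lem:eq} with $1\le t\le n$ and welfare at least $W_0+\epsilon$. Each of these has either $r=0$ or welfare $U_J$. In the latter case,
\[
b-1\le L\le\min\{\nu-1,L_\infty\}-\epsilon .
\]
So $r$ is bounded away from $\min\{\rho,1\}$, and the supremum is attained by compactness. An optimal pair has $r'=r$ in Lemma \ref{lem:eq}, by Lemma \ref{lem:mono}(ii). The remaining claims follow from the strictness noted above.
\end{proof}

\subsection{The Optimal Threshold}

\begin{theorem}\label{thm:unique}
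Suppose that $W^*>W_0$.
\begin{enumerate}[label=(\alph*)]
\item If $\nu\ge N_n$ and $V(n,0)\ge\kappa$, then $(n,0)$ is optimal. It is the only optimal pair unless $\nu=N_n$.
\item Otherwise there is exactly one optimal pair. It is the only pair with $1\le t\le n$ which satisfies $V=\kappa$ and
\begin{equation}\label{eq:foc}
\Delta_{\lceil t\rceil-1}\le0\ \text{ if }t>1,\qquad
\Delta_{\lfloor t\rfloor}\ge0\ \text{ if }t<n\text{ and }r>0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
For $r=0$ and $t\in[m,m+1]$, equality in \eqref{eq:idle} reads $L=m+1-N_{m+1}p$. Hence
\begin{equation}\label{eq:naor}
\rho\,G(t,0)=\nu(1-p)-L=\nu-m-1-(\nu-N_{m+1})p ,
\end{equation}
where $p$ is strictly decreasing in $t$. If $\nu\ge N_n$, it follows that $G(t,0)$ is non-decreasing on $[0,n]$, and it is strictly increasing if $\nu>N_n$. With Lemma \ref{lem:mono}(ii), this proves (a).

Suppose that some optimal pair has $V>\kappa$. Then $r=0$, since otherwise we could lower $r$. As $V>0$, the queue must be able to exceed $\nu-1$, so $t>n-1$. A small decrease in $t$ preserves feasibility, so \eqref{eq:naor} forces $\nu\ge N_n$. Both $G(t,0)$ and $L(t,0)$ are then non-decreasing on $[0,n]$, so $V(n,0)>\kappa$, and we are in case (a).

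In case (b), therefore, every optimal pair has $V=\kappa$ and mean $L^*=\nu-1-W^*$. If $L^*=L(1,0)$, the only candidate is $(1,0)$, for which \eqref{eq:foc} is empty. Otherwise, consider the level curve of $L^*$. A pair on it with $V>\kappa$ would be feasible with $G-\kappa>W^*$. So $\Phi\le0$ on the curve, and the optimal pairs maximise $\Phi$. Lemma \ref{lem:concave} now gives both uniqueness and \eqref{eq:foc}.

Conversely, let a pair with $1\le t\le n$ satisfy $V=\kappa$ and \eqref{eq:foc}, and suppose that it is not optimal. Its mean $L$ then exceeds $L^*$. By Lemma \ref{lem:concave}, $\Phi\le0$ on the part of its level curve with thresholds at most $n$. Starting from the optimal pair, raise $r$ until the mean is $L$. By Lemma \ref{lem:mono}(iii), this gives a point on that part with $\Phi>0$, a contradiction.
\end{proof}

In case (a), Naor's selfish and social thresholds agree and everyone is willing to inspect, so there is nothing to correct. In case (b), the display is worth exactly what it costs to see. The result also lets us draw the welfare contours, as is done for full disclosure in \cite{CAA}, using only square roots.

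\begin{remark}\label{rem:contour}
Let $\nu<N_n$ and $w>W_0$, and suppose that $L=\nu-1-w>L(1,0)$. By the argument just given, $W^*\ge w$ if and only if $\kappa$ is at most the largest value of $V$ on the level curve of $L$ with $t\le n$. On the piece $t\in[m,m+1]$, put $\gamma=\rho-(1-\rho)L>0$ and
\[
z=xE[(Q-m)^+]=1-(1-\rho)(L-m)-(m+1)p .
\]
Substitution into \eqref{eq:key} yields
\[
V=\frac{\bigl(\nu z-(\nu-m-1)\gamma\bigr)(\beta_m-N_mz)}{(m+1)^2z}.
\]
This is concave in $z$, with its peak at $z=\sqrt{(\nu-m-1)\gamma\beta_m/(\nu N_m)}$. The maximum on the piece is at this point or at an end. At an end, either $r=0$ and $p$ is given by equality in \eqref{eq:idle}, or $t$ is an integer and $G-V=w$ is a quadratic in $b$ by \eqref{eq:int}.
\end{remark}

\subsection{Conditions Where Full Disclosure Is Optimal}

The following test uses only the equilibrium under full disclosure, which is given in closed form for $\rho<1$ in \cite{CAA}; see also \cite{NH}.

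\begin{corollary}\label{cor:truth}
Suppose that the equilibrium under full disclosure has positive welfare and $P_I>0$. Put $d=\nu-n\in(0,1]$ and $y=1-\rho P_J$. Then $W_F=W^*$ if and only if
\[
\begin{cases}
\rho N_{n-1}\le d, & \text{when }U_I>U_J\text{ at that equilibrium},\\[2pt]
\rho P_IN_{n-1}(1-dy)\le d(1+ny), & \text{when }U_I=U_J\text{ at that equilibrium}.
\end{cases}
\]
\end{corollary}

\begin{proof}
The equilibrium is a feasible pair $(n,r)$, and $W_F>W_0$ because $L<L_\infty$. If $U_I>U_J$, then $r=0$ and $V>\kappa$. By Theorem \ref{thm:unique}, the pair is optimal exactly when $\nu\ge N_n=n+\rho N_{n-1}$.

Let $U_I=U_J$. If $n=1$, or in case (a) of Theorem \ref{thm:unique}, full disclosure is optimal, and the stated inequality holds because $\rho N_{n-1}\le d$. Otherwise, optimality is equivalent to $\Delta_{n-1}\le0$. Here $\kappa=P(\red)(b-d)$ and $E[(Q-n+1)^+]=P(\red)\,b$, with $b=1/y$. The condition becomes $(1-dy)(n+xN_{n-1})\le n+d$, as required.
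\end{proof}

For $n\ge2$ the test fails when $d$ is small compared with $P_I$, that is, just after the reward has crossed a threshold. The last inspectors to join then gain almost nothing, so turning them away costs the display little of its value and shortens the queue for everyone.

\section{Social Welfare as $R$ and $C_I$ Vary}\label{sec:SW}

We now fix $\rho$ and write $W^*(\nu,\kappa)$, $W_F(\nu,\kappa)$ and $W_0(\nu)$. Equal changes in $\nu$ and $\kappa$ correspond to equal changes in $R$ and $C_I$.

\subsection{Increasing $R$ and Decreasing $C_I$}

\begin{theorem}\label{thm:statics}
Let $\delta>0$.
\begin{enumerate}[label=(\alph*)]
\item We have $0\le W^*(\nu+\delta,\kappa)-W^*(\nu,\kappa)\le\delta$. The first inequality is strict if $W^*(\nu,\kappa)>0$.
\item If $\delta<\kappa$ and $W^*(\nu+\delta,\kappa)>W_0(\nu+\delta)$, then $W^*(\nu,\kappa-\delta)>W^*(\nu+\delta,\kappa)$.
\end{enumerate}
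\end{theorem}

\begin{proof}
For a fixed pair, lowering the reward by $\delta$ raises $V$ and lowers $G$ by $\delta P(\green)<\delta$. With \eqref{eq:program}, this gives (b) and the upper bound in (a).

The lower bound is immediate if $W^*(\nu,\kappa)=W_0(\nu)$. Otherwise, start from an optimal pair. We raise the reward continuously, moving the pair so that it stays feasible and $G$ strictly increases. There are three stages.

First, if $V>\kappa$, keep the pair fixed until $V$ has fallen to $\kappa$. Let $w$ be the value of $U_J=G-\kappa$ at this point, which is at least the original $W^*$. From now on we raise $L$ at the same rate as $\nu$, so that $U_J=w$. It suffices to show that $V=G-w$ strictly increases.

Second, if $m<t<m+1$ for an integer $m$, raise $t$ to $m+1$ with $r$ fixed. Equality in \eqref{eq:idle} gives $p=(b+m-L)/(N_m+bS_m)$, so
\[
\frac{d(\nu p)}{d\nu}=\frac{b+m-L-\nu}{N_m+bS_m}<0 .
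\]
Here we used $b-L\le1$, and $m+1<\nu$, which holds because the starting pair has $t\le n$. By \eqref{eq:key}, $V$ strictly increases.

Third, keep the threshold at an integer $m$ and raise $r$ towards $\min\{\rho,1\}$. Put $B=\sum_{j=1}^m(j-1)\rho^{-j}$. Using $G-V=w$ to eliminate $\nu$ from \eqref{eq:int} gives
\[
V=\frac{b}{A_m+b}\left(A_m-\frac{A_m^2-B}{A_m+b}-w\right).
\]
Expanding the square shows that $A_m^2>B$. So both factors are positive and strictly increasing in $b$.

This path reaches every larger reward below $w+1+L_\infty$. At any reward beyond these, $W^*\ge W_0\ge w$. So $W^*$ is non-decreasing. The increase is strict for small $\delta$, and hence for all $\delta$.
\end{proof}

The third stage is the counterpart of the result of \cite{CAA} that welfare rises with $R$ between changes of threshold. Under full disclosure, inspectors raise their own threshold whenever $\nu$ passes an integer. With a light, the threshold rises only when the operator chooses.

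\subsection{Large Rewards}

The optimal display behaves very differently on the two sides of $\rho=1$. The following is proved in Appendix \ref{app:large}. We write $t^*$ for the threshold of an optimal pair.

\begin{theorem}\label{thm:large}
Fix $\rho$ and $\kappa$. Limits are taken as $\nu\to\infty$, and implied constants may depend on $\rho$ and $\kappa$.
\begin{enumerate}[label=(\alph*)]
\item Let $\rho<1$. Then $W^*-W_F\le\rho/(1-\rho)$, and $\lceil t^*\rceil>\nu-1/(1-\rho)$ whenever $W^*>W_0$. For large $\nu$ we have $W^*=W_0$.
\item Let $\rho=1$. Then $\nu-t^*\sim(\kappa\nu^2/2)^{1/3}$, and
\[
W^*=\frac\nu2-\frac34(2\kappa^2\nu)^{1/3}+O(1),\qquad
W_F=\frac\nu2-\frac12(\kappa\nu)^{1/2}+O(1).
\]
\item Let $\rho>1$. For every $\nu$, we have $W^*\le(1/(\rho-1)-\kappa)^+$, and $W_F=0$ if $\kappa\ge\rho/(\rho^2-1)$. If $\kappa<1/(\rho-1)$, then at the optimum
\[
W^*\to\frac1{\rho-1}-\kappa,\qquad P_I\to1-\frac1\rho,\qquad t^*=2\log_\rho\nu+O(1).
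\]
\end{enumerate}
\end{theorem}

At $\rho=1$, the freely observable queue has welfare $G(n,0)=\nu/2+O(1)$. The second terms in (b) therefore measure the harm done by the inspection cost. Both are far larger than $\kappa$, because the queue must often be too long if customers are to find it worth inspecting.

For $\rho>1$, the numbers $N_m$ grow like $\rho^m$, so Naor's socially optimal threshold is $\log_\rho\nu+O(1)$. The optimal light turns red at about twice this value. Blind joiners almost fill the server, and only the excess demand inspects. The light is seldom green, but a green light promises nearly the whole reward, which keeps inspection worthwhile.

For example, take $\rho=1.25$ and $\kappa=2.25$. Full disclosure gives zero welfare at every reward, since $\rho/(\rho^2-1)=20/9<\kappa$. At $\nu=100$, where $n=99$, take the light with threshold 30. Solving $V=\kappa$ in \eqref{eq:int} gives $b\approx72.37$ and $P_I\approx0.21$. The welfare is about $1.62$, against the upper bound of $1.75$.

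\subsection{Conditions Where Welfare Is Positive}

As the example shows, design enlarges the set of inspection costs at which welfare is positive. Our last result, proved in Appendix \ref{app:two}, bounds this enlargement. The condition $L(n,0)\le\nu-1$ says that blind joining has non-negative utility when all other customers follow Naor's rule.

\begin{theorem}\label{thm:two}
Suppose that $\rho\le1$ or $L(n,0)\le\nu-1$. If $W^*(\nu,\kappa)>0$, then $W_F(\nu,\kappa/2)>0$. No constant smaller than 2 works for all such $\rho$ and $\nu$. Without the hypothesis, no constant works.
\end{theorem}

So, under this hypothesis, an operator who cannot reach positive welfare by halving $C_I$ cannot reach it by changing the display instead.

\section{Conclusion and Future Research}\label{sec:conc}

The works \cite{HRG} and \cite{CAA} study how costly it should be to see a queue. We have studied what should be seen. When a display is useful at all, two colours suffice, the resulting equilibrium is unique, and Theorem \ref{thm:unique} locates the threshold. An operator who keeps the display optimal never loses by improving the service. The gain over full disclosure is bounded for each $\rho<1$. In overload, it can be the difference between zero and positive welfare.

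Our proofs use exponential service and linear waiting costs through the identity \eqref{eq:key}, and it would be interesting to know which conclusions survive without them. We have also assumed identical customers. With differing rewards, more than two colours may be needed. Finally, the operator commits to the display and customers know the system parameters. Whether customers who learn from experience would reach the equilibrium of Lemma \ref{lem:eq} is left open.

\begin{appendices}
\section{Proofs for Section \ref{sec:SW}}

\subsection{Proof of Theorem \ref{thm:large}}\label{app:large}

\begin{proof}
(a) The first claim follows from $W^*\le\nu-1$ and $W_F\ge\nu-1-L_\infty$. At an optimal pair $V>0$, so \eqref{eq:red} gives
\[
\nu-1<E[Q\mid\red]\le\lceil t^*\rceil+b-1,
\]
where $b<1/(1-\rho)$. Every pair has $V\le E[(Q+1-\nu)^+]$, and $Q$ is stochastically smaller than the length of an M/M/1 queue with intensity $\rho$. So no pair is feasible for large $\nu$.

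\medskip
(b) Let $\rho=1$ and $t=m+\theta$. Then $x=1/b$ and $T=b-1+\theta$, so $Z=1/p$ equals $t+b$. We have
\[
L=\frac{m(m+1)/2+T(m+b)}{Z}=\frac{Z-1}{2}+\frac{b(b-1)+\theta(1-\theta)}{2Z},
\]
and \eqref{eq:key} gives $V=b(1-\nu/Z)$. The pairs with $V=\kappa$ are therefore described by $z=Z-\nu>0$, through
\[
b=\frac{\kappa(\nu+z)}{z},\qquad t=\nu+z-b,
\]
subject to $b\ge1$ and $t\ge0$. Since $0\le b-\theta(1-\theta)\le Z$, these pairs satisfy
\begin{equation}\label{eq:F}
-\frac12\le U_J-\frac\nu2+F(z)\le0,\qquad F(z)=\frac z2+\frac{\kappa^2(\nu+z)}{2z^2}.
\end{equation}
Put $z_0=(2\kappa^2\nu)^{1/3}$ and $g(v)=v/2+1/(4v^2)$. Then
\[
F(z)=z_0\,g(z/z_0)+\frac{\kappa^2}{2z}.
\]
The function $g$ is strictly convex on $(0,\infty)$, with minimum $g(1)=3/4$.

For large $\nu$, the choice $z=z_0$ gives a valid pair, so $W^*\ge\nu/2-3z_0/4-O(1)>0$. Also $N_n=n(n+1)/2>\nu$, so the optimal pair has $V=\kappa$ by Theorem \ref{thm:unique}(b). Then \eqref{eq:F} gives the matching upper bound on $W^*$, and shows that the optimal $z$ satisfies $z/z_0\to1$. Hence
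\[
\nu-t^*=b-z\sim\kappa\nu/z_0=(\kappa\nu^2/2)^{1/3}.
\]

For $t=n$ we have $b=z+d$, where $d=\nu-n$. The equation $V=\kappa$ becomes $z(z+d)=\kappa(\nu+z)$, so $z=(\kappa\nu)^{1/2}+O(1)$ and $F(z)=z/2+O(1)$. For large $\nu$, this pair is the equilibrium under full disclosure by Lemmas \ref{lem:mono}(iii) and \ref{lem:eq}. Now \eqref{eq:F} gives $W_F$.

\medskip
(c) Put $\alpha=1/(\rho-1)$, and note that $W_0=0$. For a pair we have $x=\rho-1+1/b$, so \eqref{eq:U} and \eqref{eq:key} give $xG=1-\nu p+U_J/b$. If the pair is feasible, then $w=G-\kappa\ge U_J$, and hence
\begin{equation}\label{eq:over}
(\rho-1)(w+\kappa)\le1-\nu p-\frac\kappa b,\qquad\text{with equality if }V=\kappa .
\end{equation}
This proves $W^*\le(\alpha-\kappa)^+$.

Suppose that $W_F>0$. The equilibrium is then a feasible pair $(n,r)$ with $w>0$, so \eqref{eq:over} gives $x\kappa<1$. If $r>0$, then $G-V=U_J>0$. By \eqref{eq:int} and $\nu-n\le1$,
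\[
b(b-1)<\sum_{j\ge1}j\rho^{-j}=\alpha(\alpha+1).
\]
So $b<\alpha+1$, which also holds if $r=0$. Thus $x>\rho-1+1/(\alpha+1)=(\rho^2-1)/\rho$, and $\kappa<\rho/(\rho^2-1)$.

Now let $\kappa<\alpha$, and take $m=\lfloor\nu/2\rfloor$ with $\nu\ge2$. By \eqref{eq:int}, some $b>\nu-m$ gives $V=\kappa$. For this pair $p\le\rho^{-m}$, so \eqref{eq:over} gives $w\to\alpha-\kappa$. Hence $W^*\to\alpha-\kappa$. Applied to the optimal pair, \eqref{eq:over} then forces $b\to\infty$. So $r>0$ for large $\nu$, $x\to\rho-1$, and $P_I=x/\rho\to1-1/\rho$.

It remains to locate $t^*$. For large $\nu$ we have $N_n>\nu$, so Theorem \ref{thm:unique}(b) applies, and $L=\nu-1-W^*=\nu+O(1)$. For integers $m\le t^*$ we have $E[(m-Q)^+]\le\sum_{j\ge1}j\rho^{-j}$. Uniformly in such $m$, therefore,
\[
E[(Q-m)^+]=\nu-m+O(1).
\]
Also $\rho^{m-1}\le N_m\le\alpha(\alpha+1)\rho^m$ for $m\ge1$. If $t^*>1$, the first inequality in \eqref{eq:foc} gives $N_{\lceil t^*\rceil-1}=O(\nu^2)$. So $t^*\le2\log_\rho\nu+O(1)<n$. The second inequality in \eqref{eq:foc} now applies. With $m=\lfloor t^*\rfloor$, it gives
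\[
\kappa(m+1+xN_m)\ge(1-o(1))\nu^2 .
\]
Hence $t^*\ge2\log_\rho\nu-O(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}\label{app:two}

\begin{proof}
Since $W_F\ge W_0$, we may assume that $W_0=0$, that is, $L_\infty\ge\nu-1$. Let $(t,r)$ be optimal at cost $\kappa$. By Lemma \ref{lem:eq}, it suffices to find a pair with threshold $n$ whose $G$ and $V$ both exceed $\kappa/2$.

If $n=1$, then $(t,r)$ is such a pair. If $L_\infty=\nu-1$, then
\[
\kappa\le V(t,r)\le E[(Q+1-\nu)^+]\le\lim_{r'\uparrow\rho}V(n,r').
\]
In this case every pair has $G>V$, so $(n,r')$ works for $r'$ close to $\rho$.

From now on, let $n\ge2$ and $L_\infty>\nu-1$. The latter means that
\[
x_0=\rho-1+1/\nu>0 .
\]
If $\rho\le1$, then $L(n,0)\le n/2<\nu-1$. So under either hypothesis there is $r_F$ with $L(n,r_F)=\nu-1$. Give the quantities of this pair the subscript $F$, and write $K=G_F=V_F$. We show that $\kappa<2K$.

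The optimal pair has $L\le\nu-1$. If $r>0$ this is because $U_J=W^*>0$, and if $r=0$ it is because $t\le n$. Raise $r$, if necessary, until $L=\nu-1$. The resulting pair has $V>\kappa$: this follows from Lemma \ref{lem:mono}(iii) if $r$ was raised, and from $V=G>\kappa$ if it was not. It has $r\ge r_F$, so $p\ge p_F$ by Lemma \ref{lem:idle}. It also has $b\le L+1=\nu$, so $x\ge x_0$. By \eqref{eq:key},
\[
\kappa<\frac{1-\nu p}{x}\le\frac{1-\nu p_F}{x_0}=\frac{Kx_F}{x_0}.
\]

It remains to prove that $x_0/x_F\ge1/2$. Customers balk at rate $x_FP_F(\red)=\rho-(1-p_F)$, and $x_FK/\nu=1/\nu-p_F$. Add these equations and use \eqref{eq:int}. With $d=\nu-n$, we obtain
\[
\frac{x_0}{x_F}=P_F(\red)+\frac K\nu=\frac{b_F+H/\nu}{A_n+b_F},\qquad H=\sum_{j=1}^n(j-1+d)\rho^{-j}.
\]
The equation $G_F=V_F$ says that $H=b_F(b_F-d)$, so $b_F\ge\sqrt H$. It is therefore enough to show that $A_n-2H/\nu\le\sqrt H$. We have
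\[
A_n-\frac{2H}{\nu}\le C=\sum_{j=1}^nc_j\rho^{-j},\qquad c_j=\frac{(n+2-d-2j)^+}{\nu}\in[0,1],
\]
and $c_j=0$ for $j>(n+1)/2$.

Expand $C^2$ in powers of $1/\rho$. The coefficient of $\rho^{-j}$ is at most $j-1$. If $n$ is even, no power beyond $\rho^{-n}$ occurs, so $C^2\le H$. If $n$ is odd, then $n\ge3$ and $c_{(n+1)/2}\le1/\nu$. The terms in $\rho^{-n}$ and $\rho^{-n-1}$ then total at most
\[
\left(\frac2\nu+\frac1{\rho\nu^2}\right)\rho^{-n}\le(n-1)\rho^{-n},
\]
because $\rho\nu>\nu-1>2$. Again $C^2\le H$, which proves the first claim.

For sharpness, take $1<\rho<2$, so that $\alpha=1/(\rho-1)>1$. As $\nu\to\infty$,
\[
n-L(n,0)=\frac{\sum_{j=1}^nj\rho^{-j}}{1+A_n}\to\alpha,
\]
so the hypothesis holds for large $\nu$. By Theorem \ref{thm:large}(c), any fixed $\kappa<\alpha$ gives $W^*>0$ for large $\nu$, whereas $W_F=0$ at every cost of at least $\alpha\rho/(\rho+1)$. The constant must therefore be at least $(\rho+1)/\rho$, which tends to 2 as $\rho\downarrow1$.

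Finally, take any $\rho>1$, and let $\nu\to\infty$ with $d\to0$. Then $G(n,0)\to\alpha^2/(\alpha+1)=\alpha/\rho$. By Lemma \ref{lem:mono}(ii), $W_F>0$ requires a cost below $G(n,0)$. Without the hypothesis, the constant would thus have to be at least $\rho$, for every $\rho>1$.
\end{proof}
\end{appendices}

\end{document}
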